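# ESTIMATION OF A SYMMETRIC DISTRIBUTION FROM MANY SAMPLES WITH UNKNOWN CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ independent samples of size $m\ge2$ be drawn from unknown translates of a distribution function $F$ which is symmetric about zero and otherwise arbitrary. We show that the minimax risk for estimating $F$ in the supremum norm has order $(m\log 2k)^{-1/2}+m^{-1}$ for all $k$ and $m$. When $k\to\infty$ and $\log k=o(m)$, it is asymptotic to $(\pi/4)(m\log k)^{-1/2}$, and an explicit linear rank statistic attains it. Without symmetry, $F$ can be estimated up to translation at the same rate. In the same asymptotic range, the critical constant for an error bound holding with probability tending to one is $\pi/4$ with symmetry and $\pi/2$ without it. If each sample also has an unknown scale and $k\ge(\log m)^3$, the minimax rate for estimating $F$ up to an affine map is again the same.

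*Key words and phrases.* Asymptotically minimax estimators, distribution functions, incidental parameters, rank statistics, Favard's constant.

## 1. Introduction and main results

Dvoretzky, Kiefer and Wolfowitz (1956) found the asymptotic minimax risk for estimating a distribution function (d.f.) without smoothness assumptions. Millar (1979) did the same for a d.f. symmetric about a known point. Lo (1985) then asked whether ignorance of the center makes the shape harder to estimate. He showed that it does not, in shrinking Hellinger neighborhoods of a density with finite Fisher information.

Lo's model has one unknown center. In one-way layouts, panels and replicated measurements, the shape must be assembled from many samples, each with its own center, as in Neyman and Scott (1948). This leads to two questions. (I) How well can an arbitrary symmetric shape be estimated when none of the centers is known, and by what estimator? (II) How much of this accuracy is due to the symmetry?

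We observe

$$Y_{ij}=\theta_i+b_i\varepsilon_{ij},\qquad 1\le i\le k,\quad 1\le j\le m, \tag{1.1}$$

where $k\ge1$, $m\ge2$, and the $\varepsilon_{ij}$ are i.i.d. with unknown d.f. $F$. We distinguish four cases:

A. $F$ symmetric about zero, $\theta_i$ known, $b_i=1$;

B. $F$ symmetric about zero, $\theta_i$ unknown, $b_i=1$;

C. $F$ arbitrary, $\theta_i$ unknown, $b_i=1$;

D. $F$ arbitrary, $\theta_i$ and $b_i>0$ unknown.

Case A is Millar's problem, and its minimax risk has order $(km)^{-1/2}$. Case B with $k=1$ is Lo's model. Cases C and D are versions of Kolmogorov's problem of recovering the type of a distribution from many small samples. The classical work on that problem concerns testing and identification; see Petrov (1956), Prokhorov (1965), and Kagan, Linnik and Rao (1973).

Two methods of estimation have been studied. The first pools the residuals. By Chen and Lockhart (2001), least squares residuals behave as in a single sample if $k^2\log^2k=o(m)$ and $F$ has finite variance and a density with bounded derivative. Mammen (1996) showed that the bias of the residual d.f. can dominate when there are more parameters. The second method deconvolves differences within samples; see Horowitz and Markatou (1996), Li and Vuong (1998), Hall and Yao (2003), and Delaigle, Hall and Meister (2008). Its rates require regularity conditions, usually on the zeros and decay of the characteristic function. Neither line of work gives a minimax bound over all $F$.

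We first give lower bounds (Theorem 1), and then construct estimators which attain them (Theorems 2–4). No density, moment or condition on the characteristic function is assumed.

Write $\|\cdot\|$ for the supremum norm. The losses in the three cases are

$$\ell_B(G,F)=\|G-F\|,\quad \ell_C(G,F)=\inf_s\|G(\cdot+s)-F\|,\quad \ell_D(G,F)=\inf_{b>0,\,s}\|G(b\,\cdot+s)-F\|.$$

Let $R_B,R_C,R_D$ be the corresponding minimax expected losses. Suprema of risks are over all $F$, $\theta_i$, $b_i$ allowed in the case considered. Estimators may be randomized, and their values may be any right-continuous functions. The letters $c,C$ denote positive absolute constants which may change from line to line. Put

$$\rho=\frac1{\sqrt{m\log 2k}}+\frac1m,\qquad w=\frac1{\sqrt{m\log k}}. \tag{1.2}$$

The statements about exact constants refer to the range

$$k\to\infty,\qquad (\log k)/m\to0. \tag{1.3}$$

**THEOREM 1.** (i) *For all $k\ge1$ and $m\ge2$, each of $R_B,R_C,R_D$ is at least $\max\{1/(4m),\,c\rho\}$.*

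(ii) *Under* (1.3), *each of them is at least $(\pi/4-o(1))w$. Moreover, any estimators $\hat F$ satisfy*

$$\liminf\ \sup P\{\ell_B(\hat F,F)>zw\}\ge \tfrac12\qquad\text{in Case B, for } 0<z<\pi/4,$$

$$\liminf\ \sup P\{\ell_C(\hat F,F)>zw\}\ge 1-2z/\pi\qquad\text{in Case C, for } 0<z<\pi/2.$$

Our estimator for Case B does not estimate the centers. Attach independent fair signs $\sigma_{ij}=\pm1$ to the observations. For real $x$, let $R_{ij}(x)$ be the rank of $Y_{ij}-\sigma_{ij}x$ among the $m$ such numbers in sample $i$. In ties, plus signs come first; the order among equal signs is immaterial. Define

$$S_{ir}(x)=\frac1m\sum_{j=1}^m\sigma_{ij}1\{R_{ij}(x)\le r\},\qquad \bar S_r(x)=\frac1k\sum_{i=1}^kS_{ir}(x),\qquad 1\le r\le m-1.$$

These statistics do not depend on the $\theta_i$.

Let $\beta_r$ be the Beta$(r,m-r)$ density. The functions $\beta_1,\dots,\beta_{m-1}$ form a basis for the polynomials of degree at most $m-2$. With $T_j$ the Chebyshev polynomials and $1\le d\le m-2$, put

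$$P_d(q)=\frac12+\frac1{d+1}\sum_{j=1}^d\sin\frac{j\pi}2\,\cot\frac{j\pi}{2(d+1)}\;T_j(1-2q).$$

Define weights $c_r$ by $-P_d'=\sum_rc_r\beta_r$, and set

$$\hat F_d(x)=\frac12+\sum_{r=1}^{m-1}c_r\bar S_r(x). \tag{1.4}$$

Finally, write

$$\Lambda_d=\Big(1+\frac{d^2}m\Big)^{1/2}\exp\Big\{\frac{d(d+1)}{2(m-1-d)}\Big\},\qquad e_d=\Lambda_d\Big(\frac{\log 2k}{km}\Big)^{1/2}.$$

**THEOREM 2.** (i) *In Case B, for all $k\ge1$ and $1\le d\le m-2$,*

$$\sup E\Big[\|\hat F_d-F\|-\frac{\pi}{4(d+1)}\Big]_+\le Ce_d. \tag{1.5}$$

(ii) *For all $k\ge1$ and $m\ge2$, $\;c\rho\le R_B\le C\rho$.*

(iii) *Under* (1.3),

$$\sqrt{m\log k}\;R_B\to\pi/4.$$

*For a suitable nonrandom $d\sim\sqrt{m\log k}$, the estimator $\hat F_d$ is asymptotically minimax, and $\sup P\{\|\hat F_d-F\|>zw\}\to0$ for every $z>\pi/4$.*

For Case C, let $\tilde F$ be a d.f. $G$ which minimizes

$$\max_r\sup_x|\bar S_r(x)-E_GS_{1r}(x)| \tag{1.6}$$

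to within $1/(km)$. Here and below, such choices can be made universally measurable by the Jankov–von Neumann selection theorem.

**THEOREM 3.** *In Case C, for all $k\ge1$ and $1\le d\le m-2$,*

$$\sup E\Big[\ell_C(\tilde F,F)-\frac{\pi}{2(d+1)}\Big]_+\le Ce_d. \tag{1.7}$$

*Consequently $c\rho\le R_C\le C\rho$ for all $k\ge1$, $m\ge2$. Under* (1.3), *$\sup P\{\ell_C(\tilde F,F)>zw\}\to0$ for every $z>\pi/2$, and no estimator has this property for any $z<\pi/2$.*

**THEOREM 4.** *If $k\ge(\log m)^3$, then $c\rho\le R_D\le C\rho$.*

Theorem 2 answers question (I). Over all symmetric shapes, the known-center rate is attainable if and only if $k$ stays bounded. The effective number of observations is $m\min(\log 2k,m)$, in place of $km$. Theorems 1–3 answer question (II): symmetry leaves the rate unchanged, and under (1.3) it halves the error bound that can be guaranteed with probability tending to one.

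**REMARK 1.** The constant has a heuristic explanation in terms of Remark 1 of Lo (1985). Discretize a smooth symmetric density $f$, with Fisher information $I$, on a lattice of span $h$. The center may lie on a lattice point or midway between two, and the resulting shapes differ by about $hf(0)/2$. One sample locates its center with variance $1/(mI)$. It therefore carries information of about $\exp\{-4\pi^2/(mIh^2)\}$ on the center modulo $h$. So $k$ samples cannot separate the two shapes if $h<2\pi(mI\log k)^{-1/2}$. Lo's inequality gives $I\ge4f(0)^2$, with equality for the double exponential density. Half the largest undetectable distance is thus $\pi w/4$.

**REMARK 2.** The lower bounds in Case B also hold within the class of smooth densities with finite Fisher information. Convolve the two lattice laws used in the proof with such a density, chosen symmetric and supported in $(-h/4,h/4)$. This cannot make them easier to distinguish, and their difference at $h/4$ is unchanged.

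**REMARK 3.** Averaging (1.4) over the signs removes the randomization and preserves (1.5), by Jensen's inequality. Truncating to $[0,1]$ and taking the running maximum makes the estimate monotone without increasing its error. If the samples have different symmetric shapes $F_i$, the same estimator estimates $k^{-1}\sum F_i$. In that case (1.5) holds with $\log(km)$ in place of $\log 2k$, by linearity and the first part of the proof of Lemma 3.

**REMARK 4.** Rates of the form $\rho$ occur in a different problem, the estimation of a binomial mixing distribution in Wasserstein distance (Tian, Kong and Valiant, 2017; Vinayak, Kong, Valiant and Kakade, 2019). Those papers also use polynomial approximation. Unbiased estimation of an approximating polynomial is a method of Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011) obtained an exact minimax constant by it. The use of band-limited functions to produce nonidentifiability, as in Lemma 1(i), is also known; see Yellott and Iverson (1992). The main new steps here are the rank representation of an arbitrary shape (Lemma 2), the bound on the weights with the exact exponent (Lemma 4), and the matching lattice bound (Lemma 1(ii)).

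**REMARK 5.** We do not determine the constant when $(\log k)/m$ stays away from zero. For the expected loss in Case C under (1.3), the theorems place the constant between $\pi/4$ and $\pi/2$.

## 2. Proofs of theorems

We begin with the lower bounds. Let $f$ be one of the two even densities in Lemma 1 below, and let $h>0$. For $0\le a<1$, let $F_a$ put mass $hf(h(a+j))/z_a$ at $h(a+j)$, $j\in\mathbb Z$, where $z_a$ is the normalizing constant.

Both $F_0$ and $F_{1/2}$ are symmetric about zero. The d.f. $F_{1/2}$ takes the value $1/2$, whereas $F_0$ jumps symmetrically across it. An affine change of variable does not alter the range of a function. Hence

$$\ell_B\ge\ell_C\ge\ell_D\ge hf(0)/(2z_0)\quad\text{at the pair }(F_0,F_{1/2}). \tag{2.1}$$

Let $Q_a$ be the law of $(\varepsilon_j-\varepsilon_1)_{j\le m}$ for a sample from $F_a$.

**LEMMA 1.** (i) *If $h=1$ and $f(x)=m^{-1}\{\sin(\pi x/m)/(\pi x/m)\}^2$, then $z_a=1$ and $Q_a$ does not depend on $a$.*

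(ii) *Fix $\gamma>0$. Let $f(x)=C_\gamma(\cosh x)^{-\gamma}$ and $h=2\pi/\omega$, where $\omega=\gamma(1+\gamma)\sqrt{m\log k}$. Under* (1.3), *uniformly in $a$, we have $z_a=1+O(e^{-\omega})$, and the total variation distance between $Q_a^k$ and $Q_0^k$ tends to zero.*

**PROOF.** In both parts write $\omega=2\pi/h$. For $y\in(h\mathbb Z)^m$ with $y_1=0$, put $G_y(t)=\prod_{l=1}^mf(y_l+t)$ and $\hat G_y(\lambda)=\int e^{-i\lambda t}G_y(t)\,dt$. Poisson summation gives

$$p_a(y):=z_a^mQ_a\{y\}=h^m\sum_{j\in\mathbb Z}G_y(h(a+j))=h^{m-1}\sum_{n\in\mathbb Z}\hat G_y(n\omega)e^{2\pi ina}. \tag{2.2}$$

Similarly, $z_a=\sum_n\hat f(n\omega)e^{2\pi ina}$.

In part (i), $\hat f$ is supported in $[-2\pi/m,2\pi/m]$. Thus $\hat G_y$ is continuous and supported in $[-2\pi,2\pi]$. Only the terms $n=0$ remain, which proves (i).

In part (ii), $f$ is analytic in the strip $|\operatorname{Im}z|<\pi/2$, and

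$$|f(x\pm i\tau)|^2=f(x)^2(1-\sin^2\tau\,\operatorname{sech}^2x)^{-\gamma}. \tag{2.3}$$

Shifting the contour by $\pm i$ gives $z_a=1+O(e^{-\omega})$.

Now take $\tau=\omega/(m\gamma^2)$. By (1.3), $\tau\to0$ and $\omega\tau\to\infty$. Put $\bar p(y)=h^{m-1}\int G_y$. Shifting the contours in (2.2) by $\pm i\tau$ shows that eventually

$$|p_a(y)-\bar p(y)|\le 3e^{-\omega\tau}h^{m-1}\int|G_y(t+i\tau)|\,dt.$$

Write $J(x)=|f(x+i\tau)|^2/f(x)$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\sum_y\frac{(p_a(y)-\bar p(y))^2}{\bar p(y)}&\le9e^{-2\omega\tau}h^{m-1}\sum_y\int\prod_{l=1}^mJ(y_l+t)\,dt\\
&=9e^{-2\omega\tau}\int_0^1\Big[h\sum_jJ(h(a'+j))\Big]^m da'.
\end{aligned}\tag{2.4}
$$

Since $e^{|x|}/2\le\cosh x\le e^{|x|}$, we have

$$2^{-\gamma}\gamma/2\le C_\gamma\le\gamma/2. \tag{2.5}$$

By (2.3), $J(x)\le f(x)+(1+o(1))\gamma C_\gamma\tau^2\operatorname{sech}^2x$ uniformly in $x$. The Riemann sums of $\operatorname{sech}^2$ tend to $2$. So the bracket in (2.4) is at most $z_{a'}+(1+o(1))\gamma^2\tau^2$.

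Both $\log m$ and $\log k$ are $o(\omega)$, so $me^{-\omega}=o(k^{-1/2})$. Therefore (2.4) is at most

$$C\exp\{-2\omega\tau+(1+o(1))m\gamma^2\tau^2\}=k^{-(1+\gamma)^2+o(1)}=o(1/k).$$

It follows that $\|\sqrt{p_a}-\sqrt{\bar p}\|_2=o(k^{-1/2})$. Also $\|\sqrt{Q_a}-\sqrt{p_a}\|_2=|z_a^{m/2}-1|=o(k^{-1/2})$. Thus the Hellinger distance between $Q_a$ and $Q_0$ is $o(k^{-1/2})$, uniformly in $a$. This proves (ii). □

**PROOF OF THEOREM 1.** Under $F_a$, take $b_i=1$ and draw the $\theta_i$ independently and uniformly from $\{h(j-a):|j|\le N\}$. Keep $k,m,h$ fixed and let $N\to\infty$. The joint law of $Y_{i1}$ and $(Y_{ij}-Y_{i1})_j$ then approaches, in total variation and uniformly in $a$, the product of the uniform law on $\{hj:|j|\le N\}$ and $Q_a$. So the laws of the data under $a$ and under $0$ are as close as $Q_a^k$ and $Q_0^k$, up to an arbitrarily small error.

Each loss satisfies the triangle inequality. Two hypotheses at distance $D$, whose laws are at total variation distance $\eta$, therefore force a risk of at least $D(1-\eta)/2$. Lemma 1(i) and (2.1) give the bound $1/(4m)$.

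Next use Lemma 1(ii), and put $\alpha=hC_\gamma$. By (2.5), $\alpha/w$ is a constant depending on $\gamma$ which tends to $\pi$ as $\gamma\to0$. The two-point bound is $(1-o(1))\alpha/4$, which proves the assertion about the risks in (ii). If $z<\pi/4$ and $\gamma$ is small, the balls of radius $zw$ about $F_0$ and $F_{1/2}$ are eventually disjoint. This gives the probability bound in Case B.

For Case C, fix $z<\pi/2$ and take $\gamma$ so small that $zw<\alpha/2$. Since $f''$ is integrable, the midpoint rule gives

$$F_a(h(a+j))=\tfrac12+\alpha(a+j+\tfrac12)+o(\alpha), \tag{2.6}$$

uniformly in $a$ and in bounded $j$.

Let $G$ be any function, and consider the set of $a$ for which $\ell_C(G,F_a)\le zw$. If this set is nonempty, $G$ takes some value $v$ with $|v-1/2|\le2\alpha$. For every $a$ in the set, $v$ is within $zw$ of the range of $F_a$. By (2.6), the set has measure at most $2zw/\alpha+o(1)$, uniformly in $G$.

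Now average the error probability over $a\in[0,1)$, replacing the law of the data under $a$ by its law under $0$. The average is at least $1-2zw/\alpha-o(1)$. Letting $\gamma\to0$ completes (ii).

It remains to prove the bound $c\rho$. Let $R(k,m)$ be any of the three risks. By (ii), there are $k_0\ge2$ and $c_0>0$ such that $R(k,m)\ge w/2$ whenever $k\ge k_0$ and $\log k\le c_0m$. For general $k$, put $k'=\max(k,k_0)$. Samples can be discarded, so $R(k,m)\ge R(k',m)$. If $\log k'\le c_0m$, this is at least $c(m\log 2k)^{-1/2}$. Otherwise $1/(4m)\ge c(m\log2k)^{-1/2}$. □

We turn to the rank statistics. Let $F$ be any d.f., with left-continuous quantile function $\xi$. Represent an error as $\xi(U)$, with $U$ uniform on $(0,1)$. For fixed $x$, order the pairs $(\sigma,U)\in\{+,-\}\times(0,1)$ by the value of $\xi(U)-\sigma x$. Break ties by putting plus before minus, and then by $U$. This order produces the statistics $S_{ir}(x)$.

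An initial segment of the order consists of an initial interval of length $v$ in the plus copy of $(0,1)$ and one of length $u$ in the minus copy. Its probability is $(u+v)/2$. Initial segments are nested. Every probability $q\in[0,1]$ occurs, because a set of tied pairs consists of at most two intervals traversed in order.

Hence there are unique lengths $u_x(q),v_x(q)$ with sum $2q$. Both are nondecreasing in $q$, and so both are 2-Lipschitz. Put

$$g_x^F(q)=g_x(q)=\tfrac12\{v_x(q)-u_x(q)\}=v_x(q)-q=q-u_x(q).$$

Then $g_x$ is 1-Lipschitz and $g_x(0)=g_x(1)=0$, whatever $F$ may be.

**LEMMA 2.** (i) *$E_FS_{1r}(x)=\int_0^1g_x\beta_r$.*

(ii) *If $F$ is symmetric about zero, then $F(x)=\frac12+g_x(\frac12)$.*

(iii) *For any two d.f.'s, $\ell_C(G,F)\le\sup_{x,q}|g_x^G(q)-g_x^F(q)|$.*

**PROOF.** Let $V_j$ be the probability of the initial segment ending at $(\sigma_j,U_j)$. The $V_j$ are independent and uniform, their ranks almost surely agree with the order, and $E[\sigma_j1\{V_j\le q\}]=g_x(q)$. The first pair has rank at most $r$ exactly when $V_1$ is below the $r$th smallest of $V_2,\dots,V_m$. That order statistic has density $\beta_r$ and is independent of the first pair. This proves (i).

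For $u,v\in(0,1)$, the pair $(+,v)$ precedes $(-,u)$ exactly when $\xi(v)-\xi(u)\le2x$. In that case the segment ending at $(+,v)$ has probability at most $q=(u+v)/2$, so $v_x(q)\ge v$. In the opposite case, $u_x(q)\ge u$ for the same reason. Thus

$$
\begin{aligned}
\xi(v)-\xi(u)\le2x&\ \Longrightarrow\ g_x\big(\tfrac{u+v}2\big)\ge\tfrac{v-u}2,\\
\xi(v)-\xi(u)>2x&\ \Longrightarrow\ g_x\big(\tfrac{u+v}2\big)\le\tfrac{v-u}2.
\end{aligned}\tag{2.7}
$$

If $F$ is symmetric, $\xi(1-v)=-\xi(v)$ for almost every $v$. Take $u=1-v$ in (2.7) and let $v$ approach $F(x)$ from each side. This proves (ii); when $F(x)$ is $0$ or $1$, use also $|g_x(1/2)|\le1/2$.

For (iii), we may suppose that the supremum is less than some $\delta<1$. We claim that

$$\xi_F(v-\delta)-\xi_F(u+\delta)\le\xi_G(v)-\xi_G(u),\qquad \delta<v<1,\quad 0<u<1-\delta.$$

If this fails, take $2x$ equal to the right side. Then (2.7) gives $g_x^G-g_x^F\ge\delta$ at $(u+v)/2$, a contradiction.

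By the claim, there is a real $s$ with

$$\sup_v\{\xi_F(v-\delta)-\xi_G(v)\}\le s\le\inf_u\{\xi_F(u+\delta)-\xi_G(u)\}.$$

Inverting these quantile inequalities gives $\|G(\cdot-s)-F\|\le\delta$. □

The next lemma controls the random error. Its logarithm involves only $k$, which allows $k$ to grow arbitrarily slowly in (1.3).

**LEMMA 3.** *For every $F$, the variable $\Delta=\max_r\sup_x|\bar S_r(x)-E\bar S_r(x)|$ satisfies*

$$E\Delta\le C\{(\log2k)/(km)\}^{1/2}.$$

**PROOF.** Changing one pair $(\sigma_{ij},U_{ij})$ replaces at most one of the $r$ lowest pairs in sample $i$. It therefore changes $\bar S_r(x)$ by at most $2/(km)$. The bounded differences inequality gives

$$P\{|\bar S_r(x)-E\bar S_r(x)|>z\}\le2e^{-kmz^2/2}.$$

The same holds for left limits and for limits at $\pm\infty$. The function $\bar S_r$ is nondecreasing and right-continuous, with values in $[-1,1]$. As in the proof of the Glivenko–Cantelli theorem, the supremum over $x$ is within $1/(km)$ of a maximum over $O(km)$ fixed points and limits. Hence $E\Delta\le C\{\log(km)/(km)\}^{1/2}$. This proves the lemma when $2k\ge m^{1/8}$.

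Suppose now that $2k<m^{1/8}$, and put $\delta=(2k)^{-2}>m^{-1/4}$. For one sample, with its index suppressed, let

$$Z_\pm(u)=m^{-1}\#\{j:\sigma_j=\pm1,\ U_j\le u\}-u/2.$$

These are increments of a single centered uniform empirical d.f. Let $u^*,v^*$ be the lengths of the initial segment ending at the $r$th lowest pair, and put $q^*=(u^*+v^*)/2$. With left limits where appropriate,

$$r/m=q^*+Z_+(v^*)+Z_-(u^*),\qquad S_r(x)=g_x(q^*)+Z_+(v^*)-Z_-(u^*).$$

Let $(u,v)$ be a point of $(\delta\mathbb Z)^2\cap[0,1]^2$ nearest to $(u_x(r/m),v_x(r/m))$. This point is nonrandom. If $\|Z_+\|+\|Z_-\|\le\delta$, then $|q^*-r/m|\le\delta$, so $|u^*-u|$ and $|v^*-v|$ are at most $3\delta$. Extend $g_x$ by zero outside $[0,1]$. Then, for all $r$ and $x$,

$$\big|S_r(x)-g_x\big(r/m-Z_+(v)-Z_-(u)\big)-Z_+(v)+Z_-(u)\big|\le W, \tag{2.8}$$

where

$$W=4\max_\pm\sup_{|t-t'|\le4\delta}|Z_\pm(t)-Z_\pm(t')|+C\,1\{\|Z_+\|+\|Z_-\|>\delta\}.$$

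For $m^{-1/4}\le\delta\le1/4$, the oscillation in this display has mean at most $C\{\delta\log(1/\delta)/m\}^{1/2}$; see Shorack and Wellner (1986, Chapter 14). By the Dvoretzky–Kiefer–Wolfowitz inequality, the indicator has mean at most $Ce^{-cm\delta^2}$. Hence $EW\le C(km)^{-1/2}$.

Fix a grid point and one of the two variables $\zeta=Z_+(v)\pm Z_-(u)$. Let $H$ be its d.f., and let $H_k$ be the empirical d.f. of its $k$ independent copies. For every 1-Lipschitz function $\phi$,

$$\Big|\int\phi\,d(H_k-H)\Big|\le\int|H_k(t)-H(t)|\,dt.$$

The right side has mean at most $k^{-1/2}\int\{H(1-H)\}^{1/2}dt$. This is at most $C(km)^{-1/2}$, by Hoeffding's inequality for $\zeta$. The right side also changes by at most $2/(km)$ when one pair is changed. Its maximum over the $O(k^4)$ choices of $\zeta$ therefore has mean at most $C\{(\log2k)/(km)\}^{1/2}$.

The approximation in (2.8) is a sum of two 1-Lipschitz functions of such variables. Averaging (2.8) over the samples and subtracting expectations completes the proof. □

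By Lemma 2, it remains to recover a Lipschitz function from its Beta averages. The construction of the weights is deferred to the Appendix.

**LEMMA 4.** *Let $1\le d\le m-2$. For every $p\in[0,1]$ there is a polynomial $K_p=\sum_rc_r(p)\beta_r$, with $K_{1/2}=-P_d'$, which has the following properties.*

(i) *If $g$ is 1-Lipschitz and $g(0)=g(1)=0$, then $|g(p)-\int_0^1gK_p|\le\pi/\{4(d+1)\}$.*

(ii) *$\sum_r|c_r(p)|\le C\Lambda_d$.*

(iii) *If $\kappa\ge1$ and $\kappa/d\le p\le1-\kappa/d$, then*

$$\int_0^1|K_p|\le C,\qquad\int_{|q-p|\ge\kappa/d}|K_p(q)|\,dq\le\frac C\kappa,\qquad\Big|\int_0^1K_p-1\Big|\le\frac C\kappa.$$

**PROOF OF THEOREM 2.** By Lemma 2,

$$E\hat F_d(x)-F(x)=\int_0^1g_xK_{1/2}-g_x(1/2).$$

Lemma 4 now gives

$$\|\hat F_d-F\|\le\frac{\pi}{4(d+1)}+C\Lambda_d\Delta,$$

and (1.5) follows from Lemma 3.

For (ii), take $d=\lfloor\frac14\min\{(m\log2k)^{1/2},m\}\rfloor$. If $d=0$, then $\rho$ is bounded below and the upper bound is trivial. Otherwise $m-1-d\ge m/2$, so

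$$\Lambda_d\le C(\log2k)^{1/2}(2k)^{1/8}.$$

Both $1/(d+1)$ and $e_d$ are then at most $C\rho$.

For (iii), fix $0<\epsilon<1$ and take $d=\lfloor(1-\epsilon)\sqrt{m\log k}\rfloor$. Under (1.3), $d\to\infty$ and $d=o(m)$. Hence

$$e_d/w=k^{\{(1-\epsilon)^2-1\}/2+o(1)}\to0.$$

Letting $\epsilon\to0$ sufficiently slowly gives $d\sim1/w$ with $e_d=o(w)$. The upper bounds follow from (1.5) and Markov's inequality. The lower bounds in (ii) and (iii) are in Theorem 1. □

**PROOF OF THEOREM 3.** At $G=F$, the criterion (1.6) equals $\Delta$. By Lemma 2(i),

$$\max_r\sup_x\Big|\int_0^1(g_x^{\tilde F}-g_x^F)\beta_r\Big|\le2\Delta+\frac1{km}.$$

Apply Lemma 4 at every $p$ to the 1-Lipschitz function $(g_x^{\tilde F}-g_x^F)/2$. Together with Lemma 2(iii), this gives

$$\ell_C(\tilde F,F)\le\frac{\pi}{2(d+1)}+C\Lambda_d\Big(\Delta+\frac1{km}\Big).$$

Lemma 3 yields (1.7). The remaining assertions follow from Theorem 1 and the choices of $d$ in the preceding proof. □

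**PROOF OF THEOREM 4.** Only the upper bound is needed. Take three disjoint blocks of size $M=\lfloor m/3\rfloor$ in each sample. The $r$th smallest error in a block is distributed as $\xi_F(U)$, where $U$ is Beta$(r,M+1-r)$. We use Lemma 4 with $M+1$ in place of $m$ and with

$$d=\lfloor c_1\min\{(m\log2k)^{1/2},m\}\rfloor.$$

Let $\kappa$ be a large absolute constant. We may assume $d\ge10\kappa$, since otherwise $\rho$ is bounded below. Put $\delta=\kappa/d$, so that $\delta\le C\rho$. For a small absolute constant $c_1$, Lemma 4(ii) gives $\sum_r|c_r(p)|\le\Lambda:=Ck^{1/12}$. Set $\eta=1/(8\Lambda^3)$.

Denote the order statistics of the three blocks by $Y'_{(r)},Y''_{(r)},Y'''_{(r)}$. Consider all events

$$\lambda Y'_{(r_1)}+(1-\lambda)Y''_{(r_2)}-Y'''_{(r_3)}<0,\qquad0\le\lambda\le1, \tag{2.9}$$

together with those having $\le$ in place of $<$. These events do not involve $\theta_i$ or $b_i$. As the estimate, choose a d.f. $G$ under which all their probabilities are within $\eta$ of their relative frequencies among the $k$ samples. If there is none, choose any d.f.

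For fixed ranks, the events are half-spaces in $\mathbb R^3$. By the Vapnik–Chervonenkis inequality, the probability that $F$ fails to qualify is at most

$$Cm^3k^Ce^{-ck\eta^2}\le Cm^3k^Ce^{-c\sqrt k}\le C/m.$$

The last step uses $m\le\exp(k^{1/3})$. It is thus enough to show that $\ell_D(G,F)\le C\delta$ whenever both $F$ and $G$ qualify.

Put $L_F(v)=\lambda\xi_F(v_1)+(1-\lambda)\xi_F(v_2)-\xi_F(v_3)$, and define $L_G$ likewise. The probabilities of (2.9) under $F$ and $G$ differ by at most $2\eta$. Taking linear combinations, we get

$$\Big|\int_{(0,1)^3}\big(1\{L_G<0\}-1\{L_F<0\}\big)\prod_{l=1}^3K_{p_l}(v_l)\,dv\Big|\le2\eta\Lambda^3=\frac14, \tag{2.10}$$

and the same with weak inequalities.

Let $p_1,p_2,p_3\in[2\delta,1-2\delta]$. By Lemma 4(iii), the product kernel has integral $1+O(1/\kappa)$ on the cube $\{|v_l-p_l|\le\delta,\ l=1,2,3\}$, and absolute integral $O(1/\kappa)$ outside it. For large $\kappa$, (2.10) therefore shows that

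$$\text{neither } L_G<0\le L_F \text{ nor } L_G\le0<L_F\text{ can hold throughout the cube.} \tag{2.11}$$

We claim that there are $b>0$ and $s$ such that, for every $p\in\delta\mathbb Z\cap[2\delta,1-2\delta]$,

$$\xi_F(p-\delta)\le b\,\xi_G(p+\delta)+s,\qquad b\,\xi_G(p-\delta)+s\le\xi_F(p+\delta). \tag{2.12}$$

Suppose not. By Helly's theorem in the half-plane $\{(b,s):b>0\}$, some set of at most three of these inequalities has no solution there. Both kinds must occur in that set, since otherwise a suitable $s$ would solve it. Interchanging $F$ and $G$ if necessary, assume that the second kind occurs once, at $p_3$, and the first kind at $p_1,p_2$, which may coincide. For $l=1,2$, put

$$x_l=\xi_G(p_l+\delta)-\xi_G(p_3-\delta),\qquad y_l=\xi_F(p_l-\delta)-\xi_F(p_3+\delta).$$

Eliminating $s$, we see that no $b>0$ satisfies both $bx_1\ge y_1$ and $bx_2\ge y_2$.

It follows that some convex combination $(x,y)$ of $(x_1,y_1)$ and $(x_2,y_2)$ has $x\le0\le y$ and $(x,y)\ne(0,0)$. Indeed, if one inequality alone has no positive solution, its point will do. Otherwise, after relabeling, $x_1>0>x_2$ and $y_1/x_1>y_2/x_2$, and the combination with $x=0$ has $y>0$.

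For the corresponding $\lambda$, monotonicity gives $L_G\le x$ and $L_F\ge y$ throughout the cube. This contradicts (2.11), and proves (2.12). Since the grid has mesh $\delta$, (2.12) implies $\|G((\cdot-s)/b)-F\|\le C\delta$. □

## APPENDIX

**PROOF OF LEMMA 4.** If $\min(p,1-p)<\pi/\{4(d+1)\}$, take $K_p=0$. Then (i) and (ii) are immediate, and (iii) does not apply. We assume from now on that $\min(p,1-p)\ge\pi/\{4(d+1)\}$.

*Construction and proof of* (i). Let $\chi(y)=(\pi y/2)\cot(\pi y/2)$ for $|y|\le1$, with $\chi(0)=1$, and let $\chi=0$ elsewhere. Put

$$\psi(t)=\sum_{j\ge1}\frac{\sin jt}{\pi j},\qquad\psi_d(t)=\sum_{j=1}^d\chi\Big(\frac j{d+1}\Big)\frac{\sin jt}{\pi j}.$$

We use the classical identity of Favard and of Akhiezer and Krein (see DeVore and Lorentz, 1993, Chapter 7):

$$\int_{-\pi}^{\pi}|\psi-\psi_d|=\frac{\pi}{2(d+1)}. \tag{A1}$$

Write $q=(1-\cos t)/2$ and $p=(1-\cos t_0)/2$, with $t,t_0\in[0,\pi]$. Almost everywhere,

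$$1\{q<p\}=t_0/\pi+\psi(t+t_0)-\psi(t-t_0).$$

Let $P(q)$ be the same expression with $\psi_d$ in place of $\psi$. It is a cosine polynomial in $t$, and hence a polynomial in $q$ of degree at most $d$. For $p=1/2$ it equals $P_d$. Since $0\le dq/dt\le1/2$ and $|\psi-\psi_d|$ is even, (A1) gives

$$\int_0^1|1\{q<p\}-P(q)|\,dq\le\frac{\pi}{4(d+1)}.$$

Set $K=K_p=-P'$. Integration by parts yields

$$g(p)-\int_0^1gK=\int_0^1g'(q)\big(1\{q<p\}-P(q)\big)\,dq,$$

which proves (i).

*Proof of* (iii). Let $\Phi(t)=(2\pi)^{-1}\sum_{j\in\mathbb Z}\chi(j/(d+1))e^{ijt}$. Then

$$K(q)=\frac{2D(t)}{\sin t},\qquad D(t)=\Phi(t-t_0)-\Phi(t+t_0),\qquad K(q)\,dq=D(t)\,dt.$$

The functions $\chi(y)$ and $y\chi(y)$ are continuous, compactly supported, and have derivatives of bounded variation. Two summations by parts give

$$|\Phi(t)|\le\frac{Cd}{(1+d|t|)^2},\qquad|\Phi'(t)|\le\frac{Cd^2}{(1+d|t|)^2},\qquad|t|\le\pi.$$

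For $t\in[0,\pi]$, the distance from $t+t_0$ to $2\pi\mathbb Z$ is at least $|t-t_0|$. Thus, with $y=d|t-t_0|$,

$$|D(t)|\le Cd(1+y)^{-2},\qquad|D'(t)|\le Cd^2(1+y)^{-2}. \tag{A2}$$

As $|q-p|\le|t-t_0|/2$, this proves the first two bounds in (iii). For the third, note that

$$\int_0^\pi D=1-2\int_0^\pi\Phi(t+t_0)\,dt.$$

In the last integral, $t+t_0$ stays at distance at least $2\kappa/d$ from $2\pi\mathbb Z$, so the integral is $O(1/\kappa)$.

*Proof of* (ii). We first bound sums of squares of coefficients. Define $B:\mathbb R^{m-1}\to L^2(0,1)$ by $Ba=\sum_ra_r\beta_r$. Then $(m-1)^{-1}BB^*$ is the Bernstein–Durrmeyer operator, whose spectrum was found by Derriennic (1981). We recall the computation. We have

$$\int_0^1q^j\beta_r(q)\,dq=\frac{r(r+1)\cdots(r+j-1)}{m(m+1)\cdots(m+j-1)},$$

and $\beta_r(q)/(m-1)$ is the Binomial$(m-2,q)$ probability of $r-1$. So, for $j\le m-2$, the operator maps $q^j$ to a polynomial of degree $j$ with leading coefficient

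$$\mu_j=\prod_{l=1}^j\frac{m-1-l}{m-1+l}.$$

Being self-adjoint, it has the Legendre polynomials as eigenfunctions, with the decreasing eigenvalues $\mu_j$. Consequently, whenever $Ba$ has degree at most $d$,

$$\sum_ra_r^2\le\frac{\|Ba\|_2^2}{(m-1)\mu_d},\qquad\text{where}\quad\log\frac1{\mu_d}\le\sum_{l=1}^d\frac{2l}{m-1-l}\le\frac{d(d+1)}{m-1-d}. \tag{A3}$$

To pass to absolute values without losing a power of $m$, we show that the coefficients $c_r=c_r(p)$ are concentrated near $r_0=1+(m-2)p$. The identity $q(1-q)\beta_r'=\{r-1-(m-2)q\}\beta_r$ gives

$$K^*:=\sum_r(r-r_0)c_r\beta_r=q(1-q)K'+(m-2)(q-p)K. \tag{A4}$$

Both $K$ and $K^*$ have degree at most $d$. We estimate their norms.

Put $s=s(t)=\sin t+1/d$ and $s_0=s(t_0)$. Then $s/s_0$ and $s_0/s$ are at most $1+y$. Our assumption on $p$ gives $s_0\ge cd^{-1/2}$. Since $D(0)=D(\pi)=0$, the bounds (A2) imply

$$|K|\le\frac{Cd}{s(1+y)^2},\qquad|q(1-q)K'|=|D'-D\cot t|\le\frac{Cd^2}{(1+y)^2}.$$

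Here the mean value theorem is used where $\sin t<1/d$. As $dq\le s\,dt$, it follows that

$$\|K\|_2^2\le Cd/s_0,\qquad\|q(1-q)K'\|_2^2\le Cd^3s_0. \tag{A5}$$

Also $|q-p|\le(y/d)(s_0+y/d)$. Therefore

$$\|(q-p)K\|_2^2\le C\int_0^\pi\Big\{\frac{s_0^2}{(1+y)^2}+\frac1{d^2}\Big\}\frac{dt}s\le C\Big(\frac{s_0}d+\frac{\log2d}{d^2}\Big)\le\frac{Cs_0}d. \tag{A6}$$

For the middle inequality, split the integral according to whether $s\ge s_0/2$. Where this holds, the first term contributes at most $Cs_0/d$. Where it fails, $y\ge ds_0/2$, so the first term in braces is at most $4/d^2$. Finally, $\int_0^\pi dt/s\le C\log2d$.

Let $\nu=s_0(d+m/d)$, so that $\nu\ge1$. By (A4)–(A6), $\|K^*\|_2^2\le C\nu^2d/s_0$. We also have $\sum_r\{\nu^2+(r-r_0)^2\}^{-1}\le C/\nu$. The Cauchy–Schwarz inequality and (A3) now give

$$\Big(\sum_r|c_r|\Big)^2\le\frac C\nu\sum_r\{\nu^2+(r-r_0)^2\}c_r^2\le\frac{C(\nu^2\|K\|_2^2+\|K^*\|_2^2)}{\nu m\mu_d}\le\frac{C(d^2+m)}{m\mu_d}\le C\Lambda_d^2.$$

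This proves (ii). □
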